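# Clipping Cannot Replace Adaptivity: The Optimal Rate of Clipped SGD and a Separation from Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam converges on shuffled finite sums under the $(L_0,L_1)$-smooth condition, where SGD can diverge. In practice SGD is run with gradient clipping, and it was left open whether clipped SGD converges in this setting and whether Adam has any advantage over it. We answer both questions for arbitrary schedules of learning rates and thresholds. Under the strong growth condition, one Adam schedule reaches gradient norm $\tilde O(T^{-1/2})$ from every initialization. We prove that the best such rate for clipped SGD is $T^{-1/4}$. One schedule attains it up to logarithms, and with enough mini-batches every schedule misses $T^{-1/4-\delta}$ on some fixed two-dimensional problem. The gap in the initial loss $\Delta$ is larger. Adam needs $O(\Delta)$ epochs without knowing $\Delta$. Clipped SGD needs superpolynomially many, and nearly $\Delta^2$ even when its whole schedule is tuned to $\Delta$. The lower bounds hold for every prescribed data order and also cover normalized SGD, signSGD and momentum applied after clipping.

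## 1 Introduction

Training a model on $n$ mini-batches means solving

$$\min_{w\in\mathbb R^d} f(w)=\sum_{i=1}^n f_i(w),\qquad f_i\ge0. \tag{1}$$

Adam (Kingma & Ba, 2015) often does this much faster than SGD. The paper *Provable Benefit of Adaptivity in Adam* (Anonymous; revised as Wang et al., 2024a) explains the difference through the $(L_0,L_1)$-smooth condition, which lets curvature grow with the gradient. It shows that Adam converges from every initialization and along every data order. SGD with the same learning rates diverges from some initializations.

This comparison leaves out the strongest competitor. The $(L_0,L_1)$-smooth condition was introduced to explain gradient clipping (Zhang et al., 2020a), and clipping is the standard remedy for this kind of divergence. Appendix B.5 of the source paper therefore asks whether clipped SGD converges under its assumptions and, if it does, what Adam gains over it.

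A counterexample for one threshold does not settle the question. Thresholds can grow, learning rates can warm up or restart, and several thresholds can be interleaved. We treat all such schedules at once.

- **The optimal rate (Theorem 1).** One clipping schedule converges on every problem at rate $\tilde O(T^{-1/4})$. No schedule has an exponent above $1/4+O(1/\log n)$. Adam's exponent is $1/2$.
- **A superpolynomial gap (Theorem 2).** No schedule has complexity polynomial in the initial loss. The optimal dependence is quasi-polynomial, while Adam's is linear.
- **Tuning does not close the gap (Theorem 3).** A schedule tuned to the initial loss still has nearly quadratic complexity, almost the same as unclipped SGD.

Section 2 reviews related work, Section 3 gives the setting, and Section 4 states the results and proof ideas. The appendices contain complete proofs.

## 2 Related works

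**Convergence of Adam.** Zhang et al. (2022) analyze shuffled Adam on smooth problems. The source paper extends this to the $(L_0,L_1)$-smooth condition, trajectory by trajectory. Li et al. (2023) and Vaswani et al. (2026) give further results under non-uniform smoothness. Wang et al. (2024b) separate Adam from unclipped SGD with momentum.

**Clipping and normalization.** Clipped SGD is efficient under uniformly bounded noise (Zhang et al., 2020a;b). Otherwise it can be biased (Chen et al., 2020; Koloskova et al., 2023), and a fixed threshold can prevent convergence (Nekrasova et al., 2026). Normalizing a long average of gradients gives parameter-agnostic guarantees (Hübler et al., 2024). Such a method, like Adam, computes its scale from past gradients, and it lies outside our lower bounds.

**Lower bounds.** Faw et al. (2023) show that clipped, normalized and sign methods fail under affine noise in certain parameter regimes. The closest work is Crawshaw & Liu (2025). They treat $w\leftarrow w-\alpha(g)g$ for a time-independent function $\alpha$ and prove a bound nearly quadratic in the initial gap. We use their dichotomy: either the rule is biased at some gradient scale, or its steps at small gradients are tiny. Their result covers neither schedules nor momentum, and it does not separate convergence rates on a fixed problem. Peng et al. (2026) find optimal time-uniform exponents for clipped SGD in a different setting, the last iterate on convex problems with heavy-tailed noise.

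| | Methods covered | Conclusion |
|---|---|---|
| Wang et al. (2024a;b) | Unclipped SGD, with or without momentum | Slower than Adam |
| Faw et al. (2023) | Clipped, normalized, sign | Failure in some regimes |
| Crawshaw & Liu (2025) | Time-independent step-size rules | Polynomial lower bound |
| **This work** | Every clipping schedule, with momentum | Optimal rate; superpolynomial lower bound |

Table 1: Lower bounds under the $(L_0,L_1)$-smooth condition.

We also use three familiar devices. These are building the function along the trajectory (see Chewi et al., 2023), setting one large gradient against many small ones (Reddi et al., 2018), and punishing long steps by exponential growth (Zhang et al., 2020a).

## 3 Preliminaries

**Notations.** Norms are Euclidean. Epoch $k$ consists of steps $(k-1)n+1,\dots,kn$. An *order* is a sequence $\pi_1,\pi_2,\dots$ that runs through a permutation of $\{1,\dots,n\}$ in each epoch. We write $g_t=\nabla f_{\pi_t}(w_t)$ and

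$$\mathrm{err}(T)=\min_{t\le nT}\|\nabla f(w_t)\|.$$

**Formal definition of Adam.** Starting from $m_0=v_0=0$, step $t$ of epoch $k$ is

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\quad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\quad w_{t+1}=w_t-\eta_k\frac{m_t}{\sqrt{v_t}}.$$

Operations are coordinate-wise, with $0/0=0$.

**Formal definition of scheduled methods.** A *profile* is a nondecreasing function $\phi:(0,\infty)\to[0,\infty)$ such that $\phi(G)/G$ is nonincreasing. A *scheduled method* consists of one profile $\phi_k$ per epoch and a momentum parameter $\beta\in[0,1)$. Starting from $u_0=0$, it runs

$$z_t=-\phi_k(\|g_t\|)\frac{g_t}{\|g_t\|},\qquad u_t=\beta u_{t-1}+(1-\beta)z_t,\qquad w_{t+1}=w_t+u_t, \tag{2}$$

with $z_t=0$ if $g_t=0$. We also allow the first formula to be applied to each coordinate separately. We call $z_t$ the *push* and $u_t$ the *velocity*.

Clipped SGD has $\phi_k(G)=\eta_k\min\{G,\tau_k\}$. Other profiles give plain SGD, normalized SGD, signSGD, soft clipping and power normalization. Profiles of different epochs need not be related.

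**Assumption 1** ($(L_0,L_1)$-smooth condition). For every $i$ and $\|w-w'\|\le1/L_1$,
$$\|\nabla f_i(w')-\nabla f_i(w)\|\le(L_0+L_1\|\nabla f_i(w)\|)\|w'-w\|.$$

**Assumption 2** (Strong growth). For every $w$, $\ \sum_i\|\nabla f_i(w)\|^2\le D_1\|\nabla f(w)\|^2$.

These are the source paper's assumptions with additive noise $D_0=0$, the case in which Adam converges exactly. Our lower bounds therefore hold for every $D_0\ge0$.

Let $\mathcal F_n$ be the class of problems (1) with $d=2$, $L_0=L_1=1$ and $D_1=203^2$. Given a method and an order, let $\mathcal T(\Delta,\epsilon)$ be the least $T$ such that $\mathrm{err}(T)<\epsilon$ on every problem in $\mathcal F_n$ with $f(w_1)\le\Delta$. For $n\ge250$ put

$$p=\frac{\log(n/20)}{\log(101n)}=1-O\!\left(\frac1{\log n}\right)\in(0,1).$$

## 4 Main results

### 4.1 The optimal rate of clipped SGD

We first record the guarantee for Adam. It is essentially the source paper's Theorem 1 and Remark 4. Appendix C gives a short proof in the form we need.

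**Proposition 1.** *Let Assumptions 1 and 2 hold, with $\beta_1\le\beta_2<1$ and $1-\beta_2\le1/(100n^3dD_1)$. For every order:*

*(a) With $\eta_k=\eta_1/\sqrt k$ and any $\eta_1>0$, Adam has $\mathrm{err}(T)=O(T^{-1/2}\log T)$.*

*(b) With $\eta_k=c\epsilon$ and $\epsilon\le1$, Adam has $\mathrm{err}(T)<\epsilon$ for some $T\le C(1+f(w_1))/\epsilon^2$.*

*Here $c,C$ depend only on $n,d,L_0,L_1,D_1,\beta_1,\beta_2$.*

**Theorem 1.**

*(a) Let $n\ge250$ and $r>(1+p)^{-2}$. For every scheduled method and every order, there is a problem in $\mathcal F_n$ on which*
$$\mathrm{err}(T)\ge T^{-r}\quad\text{for infinitely many }T.$$

*(b) There is one schedule $(\eta_k,\tau_k)$ with which clipped SGD satisfies*
$$\mathrm{err}(T)=O(T^{-1/4}\log^{3/2}T)$$
*for every order and every problem satisfying Assumptions 1 and 2, whatever $n,d,L_0,L_1,D_1$ and $w_1$ are.*

**Remark 1** (The exponent). The best exponent on $\mathcal F_n$ lies between $1/4$ and $(1+p)^{-2}=1/4+O(1/\log n)$. It is strictly below Adam's exponent for $n\ge5000$.

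**Remark 2** (What the schedule may know). In part (a), the schedule may depend on $n,d,L_0,L_1,D_1$ and the order. Like Adam's, it must serve every initial loss. Theorem 3 removes this last restriction.

**Remark 3** (The implied constant). In part (b), the constant depends on the problem and is extremely large. The result identifies the optimal exponent and is not a practical recommendation.

### 4.2 Proof ideas

A scheduled method may be biased at one time and unbiased later, so it can undo an uphill move. The lower bound must make such moves permanent.

**Stage I: Making the bias permanent.** We build a two-dimensional piece of landscape called a *lift*. In it, $n-1$ components push the iterate forward with gradients of size $G$. The last component has a wall with gradient of size about $nG$. If clipping weakens that gradient enough, the iterate crosses the wall. Beyond the wall all gradients agree again, so later epochs do not lead back. The push meets the wall at an angle, which preserves Assumption 2.

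**Stage II: Finding a scale and a time.** Suppose the method can travel a distance $E$ on a gentle slope. Travelling a distance $\Lambda$ at slope $G$ costs $G\Lambda$ in loss, so the same budget pays for lifts at slopes spanning a factor of about $E$. To resist all of them, the profile must grow like $G^p$ across this range. The total step length at the top is then about $E^{1+p}$. Long steps can be punished directly, so resisting takes about $E^{1+p}$ epochs. Otherwise we can arrange for the iterate to reach a lift just when it is vulnerable.

Using this twice gives Theorem 1(a). Take $p\approx1$. To avoid divergence from a large initial loss, the distance travelled at unit gradient must often be at most $T^{1/2}$. To make progress at gradient $\epsilon$, that distance must be at least $\epsilon^{-2}$. Hence $\epsilon\gtrsim T^{-1/4}$.

The matching schedule alternates ordinary epochs with epochs that have a huge threshold and a tiny learning rate. These keep the loss bounded until the ordinary threshold has grown past it.

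### 4.3 Dependence on the initial loss

By Proposition 1(b), Adam has $\mathcal T(\Delta,1)=O(\Delta)$ for $\Delta\ge1$, with hyperparameters independent of $\Delta$.

**Theorem 2.** *Let $n\ge250$.*

*(a) For every scheduled method, every order and every $1<a<1+p$, there are arbitrarily large $\Delta$ with*
$$\mathcal T(\Delta,1)>\exp\big((\log\Delta)^a\big).$$

*(b) Some clipping schedule has $\mathcal T(\Delta,1)\le\exp\big(O(\log^{24}(2+\Delta))\big)$ for all $\Delta$ and all orders.*

**Theorem 3.** *Let $n\ge250$, $\epsilon\le1\le\Delta$ and $K=\Delta/\epsilon\ge K_0$. For every order and every scheduled method, even one chosen with knowledge of $\Delta$ and $\epsilon$,*
$$\mathcal T(\Delta,\epsilon)\ge c\,K^{1+p}/\log^5K.$$
*Here $c,K_0>0$ depend only on $n$ and $\beta$. Unclipped SGD with a tuned constant learning rate has $\mathcal T(\Delta,\epsilon)=O(K^2)$.*

## 5 Conclusion

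Under the assumptions used to separate Adam from SGD, clipping can restore convergence, but no clipping schedule restores Adam's speed. The rate drops from $T^{-1/2}$ to $T^{-1/4}$, and the dependence on an unknown initial loss rises from linear to superpolynomial.

Our hard problems depend on the prescribed order, which matches the trajectory-wise form of Adam's guarantee. Whether the same bounds hold when the problem is fixed before a random order is drawn remains open. The exact exponents for fixed $n$ are also open.

## References

Anonymous. Provable benefit of adaptivity in Adam. Manuscript.

X. Chen, Z. S. Wu, M. Hong. Understanding gradient clipping in private SGD: A geometric perspective. *NeurIPS*, 2020.

S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.

M. Crawshaw, M. Liu. Complexity lower bounds of adaptive gradient algorithms for non-convex stochastic optimization under relaxed smoothness. *ICLR*, 2025.

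M. Faw, L. Rout, C. Caramanis, S. Shakkottai. Beyond uniform smoothness: A stopped analysis of adaptive SGD. *COLT*, 2023.

F. Hübler, J. Yang, X. Li, N. He. Parameter-agnostic optimization under relaxed smoothness. *AISTATS*, 2024.

D. P. Kingma, J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

A. Koloskova, H. Hendrikx, S. U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. *ICML*, 2023.

H. Li, A. Rakhlin, A. Jadbabaie. Convergence of Adam under relaxed assumptions. *NeurIPS*, 2023.

A. Nekrasova et al. Weak-$L^\alpha$ noise, strong guarantees: Gradient clipping under affine heavy tails. arXiv:2610.28107, 2026.

Y. Peng, Z. Tang, W. Jia. The cost of an unknown horizon for the last iterate of clipped SGD under heavy-tailed noise. arXiv:2610.33381, 2026.

S. J. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

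S. Vaswani, Y. Sun, R. Babanezhad. Convergence of steepest descent and Adam under non-uniform smoothness. arXiv:2605.30648, 2026.

B. Wang et al. Provable adaptivity of Adam under non-uniform smoothness. *KDD*, 2024a.

B. Wang et al. On the convergence of Adam under non-uniform smoothness: Separability from SGDM and beyond. arXiv:2403.15146, 2024b.

J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. *ICLR*, 2020a.

B. Zhang, J. Jin, C. Fang, L. Wang. Improved analysis of clipping algorithms for non-convex optimization. *NeurIPS*, 2020b.

Y. Zhang, C. Chen, N. Shi, R. Sun, Z.-Q. Luo. Adam can converge without any modification on update rules. *NeurIPS*, 2022.

## A Proofs of the lower bounds

### A.1 Preliminaries

Fix $n\ge250$, a scheduled method and an order. Write $w=(s,x)$, and put $q=101n$ and $b=n/20=q^p$. For a set $W$ of epochs, define

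$$\Phi_W(G)=\sum_{k\in W}\phi_k(G),\qquad S_T(G)=\sum_{k\le T}\min\{\phi_k(G),1\}\le T.$$

Profiles are continuous and satisfy $\phi(G/2)\ge\phi(G)/2$. Summing (2) gives

$$w_{t'}-w_t=\sum_{i=t}^{t'-1}z_i+\frac{\beta}{1-\beta}(u_{t-1}-u_{t'-1}). \tag{3}$$

Our functions will have locally Lipschitz gradients and satisfy

$$\|\nabla^2f_i\|\le\tfrac12(1+\|\nabla f_i\|)\ \text{ a.e.},\qquad\sum_i\|\nabla f_i\|\le203\|\nabla f\|. \tag{4}$$

The first inequality gives Assumption 1 with $L_0=L_1=1$, by Grönwall's inequality and $e^{y/2}-1\le y$ on $[0,1]$. The second gives Assumption 2.

**Partial problems.** A *partial problem* consists of functions satisfying (4) on a half-plane $\{s\le s_0\}$, together with a run of the method inside it, such that:

- the current iterate lies on the *frontier* $s=s_0$, and its velocity has a nonnegative $s$-component;
- on the frontier, $\nabla f_i=(-G_0,0)$ for all $i$, where $G_0>0$ is called the *slope*.

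Each $f_i$ is constant on the frontier. Its *reserve* is $\rho_i=f_i(s_0,\cdot)-2G_0$. Affine functions let us start at $w_1=0$ with any slope and any nonnegative reserves.

We can *complete* a partial problem by continuing with slope $G_0e^{-(s-s_0)/2}$, which keeps $f_i\ge\rho_i$ beyond the frontier. If the functions and reserves are nonnegative, the result lies in $\mathcal F_n$.

**Lemma 1** (The lift). *There are smooth functions $P,Q$ on $\mathbb R^2$ and an absolute constant $C_1$ such that:*

1. *For $s\le-10$, $P=-s-10$ and $Q=0$. For $s\ge10$, $P=-s-7$ and $Q=1$. For $s\le11$, $P\ge-22$.*
2. *$Q\ge0$ and $\|\nabla Q\|\le1$ everywhere, and $\nabla Q=0$ for $|s|\ge1$.*
3. *$\|\nabla P\|\le3$ and $|\partial_xP|\le|\partial_sP|/100$ everywhere, and $-\partial_sP\ge1/2$ for $|x|\le100$.*
4. *For $\lambda\ge0$ and $V=\nabla P+\lambda\nabla Q$, we have $\|\nabla P\|\le101\|V\|$ and $\lambda\|\nabla Q\|\le102\|V\|$.*
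5. *For $\ell\ge1$ and $H\in\{P,Q\}$, $\ \|\nabla^2H\|\le C_1\ell^2(\|\nabla H\|+e^{-\ell})$.*

*Proof.* Let $\sigma(y)=e^{-1/y}/(e^{-1/y}+e^{-1/(1-y)})$ on $(0,1)$, extended by $0$ on the left and $1$ on the right. On $(0,1)$ we have $\sigma'=O(\sigma/y^2)$ and $\sigma=O(e^{-1/y})$. Considering $1/y\le2\ell$ and $1/y>2\ell$ separately gives

$$\sigma'=O\big(\ell^2(\sigma+e^{-\ell})\big). \tag{5}$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$, vanishes outside $(-10,10)$, and has $|\chi'|\le1/7$. Define

$$A(s)=\int_{-10}^s\sigma(|y|-1)\,dy,\qquad\Theta(s)=\int_0^s\sigma(4-|y|)\,dy,$$

$$P=-A(s)-\chi(s)\,\Theta(s+x/100),\qquad Q=\int_{-\infty}^s\sigma(1-|y|)\,dy.$$

Since $\int_0^1\sigma=1/2$, we have $A(10)=17$ and $|\Theta|\le7/2$. Items 1 and 2 follow.

Next, $-\partial_sP=A'+\chi'\Theta+\chi\Theta'$ and $-\partial_xP=\chi\Theta'/100$. For $|s|\ge2$, we have $A'+\chi'\Theta\in[1/2,3/2]$. For $|s|\le2$, we have $-\partial_sP=A'+\Theta'$, with $\Theta'=1$ when $|x|\le100$. This proves item 3.

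Item 4 is immediate for $|s|\ge1$. For $|s|\le1$, we have $\nabla P=-\Theta'\cdot(1,1/100)$ and $\partial_xQ=0$. The $x$-component of $V$ therefore gives the first inequality, and the triangle inequality gives the second.

Item 5 holds for $P$ on $|s|\ge2$, where the Hessian is bounded and $\|\nabla P\|\ge1/2$. The other cases follow from (5), since $A'$ and $\Theta'$ are nonnegative. ∎

### A.2 One round of the construction

**Lemma 2.** *There is a constant $C=C(n,\beta)\ge1$ with the following property. Take a partial problem with slope $G_0$ and reserves $\rho_i$, whose next step lies in epoch $k_0\le T$. Assume it is an initial one or was built by earlier applications of this lemma with no larger value of $\ell$. Let $j\in\{1,\dots,n\}$, $E\ge1$, $\ell\ge C$, and*

$$e^{-\ell}\le\epsilon\le G_0\le e^\ell,\qquad C\ell\epsilon E\le\Gamma\le e^\ell,\qquad S_T(\Gamma)\le\frac{E^{1+p}}{C\ell^3}. \tag{6}$$

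*Then the partial problem can be extended by a "round" of at least one step, ending by the end of epoch $T$, such that:*

*(a) All new iterates have $\|\nabla f\|\ge\epsilon$. The new slope lies in $[\epsilon,\max\{G_0,\Gamma\}]$.*

*(b) For each $i$, the values of $f_i$ on the new strip and its new reserve are at least $\rho_i-30\Gamma$.*

*(c) The round ends with epoch $T$ or is "won". Winning means that the frontier advances by at least $1$ and the new reserve of $f_j$ is at least $\rho_j-30\Gamma+100n\Gamma$.*

*(d) If $S_T(\epsilon)\ge S_{k_0}(\epsilon)+2E+2$, the round is won. In that case the epoch $k_1$ of the next step satisfies $S_{k_1}(\epsilon)\le S_{k_0}(\epsilon)+2E+3$.*

*Proof.* Put

$$R=20\ell,\qquad R'=\frac R{1-\beta},\qquad\Lambda_0=\max\Big\{2qC_1,\frac{120}{(1-\beta)^2}\Big\}\,\ell^2.$$

Every push with a nonzero $x$-component will have coordinates of size at most $R'$. Since $\ell$ never decreases between rounds, the $x$-velocity is always at most $R'$ in size.

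**Step 1: Choosing a slope $G$ and an epoch $k^*$.** Skip this step if the condition in (d) fails.

Let $W_1$ be the shortest block of epochs starting at $k_0+1$ on which $\sum\min\{\phi_k(\epsilon),1\}\ge E$. Let $W_2$ be the next such block. Both sums are below $E+1$, so both blocks end by epoch $T$. Moreover $E\le S_T(\Gamma)$, so (6) gives $E\ge C\ell^3$.

If $\phi_k(\Gamma)\ge R'$ for some $k\in W_2$, take $k^*=k$ and $G=\Gamma$.

Otherwise $\Phi_{W_2}(\Gamma)\le R'S_T(\Gamma)$. Consider the slopes $q^i\Gamma/E$ for $0\le i\le J$, where $J$ is the largest integer with $q^J\le E/\Lambda_0$. They lie in $[\epsilon,\Gamma]$. If $\Phi_{W_2}$ grew by more than a factor $b$ between each consecutive pair, we would have

$$R'S_T(\Gamma)\ge b^JE\ge\frac{E^{1+p}}{q\Lambda_0}.$$

This contradicts (6) for large $C$. So some $G\ge\epsilon$ satisfies

$$\Phi_{W_2}(qG)\le b\,\Phi_{W_2}(G),\qquad qG\le\Gamma,\qquad\Lambda:=\Gamma/G\in[\Lambda_0,E].$$

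The numbers $2b\phi_k(G)-\phi_k(qG)$, for $k\in W_2$, sum to at least $bE$. Let $k^*$ be the epoch just after their smallest partial sum, counting the empty sum. Then

$$\sum_{i=k^*}^k\phi_i(qG)\le2b\sum_{i=k^*}^k\phi_i(G)\ \ (k^*\le k\in W_2),\qquad\sum_{k^*\le i\in W_2}\phi_i(G)\ge\frac E2. \tag{7}$$

**Step 2: Arriving on time.** For $s^*\ge s_0+4\ell$, extend every component by $\nabla f_i=(-\gamma(s),0)$, where

$$\gamma(s)=\max\big\{G_0e^{-(s-s_0)/2},\ \epsilon,\ Ge^{-(s^*-s)_+/2}\big\}.$$

This satisfies (4), with $\gamma(s_0)=G_0$ and $\gamma=G$ on $[s^*,\infty)$. The $s$-coordinate of the iterate is nondecreasing.

The $s$-coordinate at the start of epoch $k^*$ is a bounded continuous function of $s^*$. Because of $W_1$, it is at least $s_0+(1-\beta)E\ge s_0+4\ell$. By the intermediate value theorem, we can choose $s^*$ to equal it.

If Step 1 was skipped, omit the third term of $\gamma$ and run to the end of epoch $T$.

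Call a step a *jump* if it advances $s$ by at least $R$. Examine the steps up to and including the first step of epoch $k^*$, or up to the end of epoch $T$ in the skipped case. Let $s_1$ be the starting position of the first jump. If there is none, let $s_1$ be $s^*$, or the final position in the skipped case.

We bound $s_1-s_0$. In $[s_0,s_1]$, the slope exceeds $\epsilon$ on at most two intervals, each of length at most $4\ell$. Steps starting there advance by at most $2(4\ell+R)$ in total. The other steps are consecutive and are not jumps. Their pushes are therefore below $R'$, and their incoming $s$-velocity $u$ has $\beta u<R$. By (3), they advance by at most $R'+nR'(2E+3)$.

Thus $s_1-s_0+2\le C\ell E$ for large $C$. Bounding $\gamma$ by the sum of its three terms gives

$$\int_{s_0}^{s_1}\gamma+2\gamma(s_1)\le2G_0+\epsilon(s_1-s_0+2)+4\Gamma\le2G_0+5\Gamma.$$

So the reserves at $s_1$ are at least $\rho_i-5\Gamma$. If Step 1 was skipped and there is no jump, the round ends here.

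**Step 3: A jump wins the round.** Suppose the jump lands at $s_2\ge s_1+R$. Put $\Psi(y)=2\,\mathrm{sgn}(y)\log(1+|y|)$. On $[s_1,s_2]$, redefine all gradients as $(y(s),0)$, where

$$\Psi(y(s))=\min\{\Psi(-\gamma(s_1))+s-s_1,\ \Psi(-\epsilon)+s_2-s\}.$$

The run so far is unchanged. We have $|y'|=(1+|y|)/2$ almost everywhere, so (4) holds. Both constants $\Psi(-\gamma(s_1))$ and $\Psi(-\epsilon)$ lie in $[-4\ell,0]$. Hence $y(s_1)=-\gamma(s_1)$ and $y(s_2)=-\epsilon$.

The function $y$ is negative only near the two ends, where its integrals are at least $-2\gamma(s_1)$ and $-2\epsilon$. On the middle interval of length $2$, we have $\Psi(y)\ge5\ell$, so $y\ge e^{2\ell}\ge50n\Gamma$ for large $C$. The round is won, with new slope $\epsilon$.

If Step 1 chose $G=\Gamma$, the first step of epoch $k^*$ is a jump. It remains to treat the case where (7) holds and no jump occurred.

**Step 4: Installing the lift.** Let $w^*=(s^*,x^*)$ be the iterate at the start of epoch $k^*$. For $s\ge s^*$, put $\zeta=(w-w^*)/\Lambda-(10,0)$ and redefine

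$$f_i(w)=f_i(w^*)+\Gamma P(\zeta)+\mathbf 1_{i=j}\,100n\,\Gamma Q(\zeta).$$

The gradients match at $s=s^*$. By item 4 of Lemma 1,

$$\sum_i\|\nabla f_i\|\le nG(\|\nabla P\|+100\|\nabla Q\|)\le203\|\nabla f\|.$$

By items 4 and 5 and $G\le e^\ell$,

$$\|\nabla^2f_i\|\le\frac{C_1\ell^2}{\Lambda}\big(203\|\nabla f_i\|+q\big)\le\tfrac12(1+\|\nabla f_i\|).$$

So (4) holds.

**Step 5: Crossing the lift.** Consider the corridor $0\le s-s^*<20\Lambda$, $\ |x-x^*|\le100\Lambda$. Inside it, during $W_2$, Lemma 1 gives the following facts for both versions of (2).

- We have $\|\nabla f\|\ge nG/202\ge\epsilon$.
- A push from $f_i$ with $i\ne j$ has $s$-component at least $\phi_k(G)/3$. Its $x$-component is no larger in size than its $s$-component.
- Every push has coordinates of size at most $\phi_k(qG)<R'$.

Each coordinate of $\beta u_t$ has size at most $R'$ on entry, because the first step is not a jump. By (2), this remains true. So each step moves each coordinate by at most $2R'\le\Lambda$, and the last term of (3) has coordinates of size at most $2R'/(1-\beta)$.

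Let $X$ be the total $s$-component of the pushes from components other than $f_j$ since entry. Apply (7) to the completed epochs. In each coordinate, the pushes from $f_j$ have total size at most

$$\frac{6b}{n-1}X+R'\le\frac X2+R'.$$

Since $R'+2R'/(1-\beta)\le\Lambda/2$, identity (3) gives

$$\frac{X-\Lambda}2\le s-s^*\le\frac{3X+\Lambda}2,\qquad|x-x^*|\le\frac{3X+\Lambda}2 \tag{8}$$

up to and including the first exit from the corridor.

The iterate cannot exit through a side. Indeed, $s-s^*<21\Lambda$ implies $X\le43\Lambda$, and hence $|x-x^*|\le65\Lambda$.

It cannot exit to the left either. All pushes point to the right until $s-s^*\ge9\Lambda$. From then on, (8) gives $X\ge5\Lambda$ and hence $s-s^*\ge2\Lambda$.

If it had not exited by the end of $W_2$, then (7) would give $X\ge(n-1)E/6>41\Lambda$, contradicting (8). So it exits to the right, with positive $s$-velocity and $s-s^*<21\Lambda$.

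End the round there. The new slope is $G$. By Lemma 1, the term $\Gamma P$ costs each component at most $22\Gamma$, and $f_j$ gains $100n\Gamma$. The round is won.

Whenever the condition in (d) holds, the round is won by the end of $W_2$. This gives the bound on $S_{k_1}(\epsilon)$. ∎

A *cycle at level $\Gamma$* consists of $n$ won rounds with the same $\Gamma$ and $j=1,\dots,n$. It increases every reserve by at least $70n\Gamma$. If the reserves start at $30n\Gamma$ or more, the functions stay nonnegative, and a cycle at level $2\Gamma$ can follow.

**Lemma 3.** *Take a partial problem as in Lemma 2 with reserves at least $30n\Gamma$. Suppose $\ell\ge C$, $\ e^{-\ell}\le\epsilon\le G_0\le e^\ell$, $\ \Gamma\le e^\ell$, and*

$$1+S_T(\Gamma)\le\frac{(\Gamma/\epsilon)^{1+p}}{C^3\ell^5}.$$

*Then it extends to the end of epoch $T$, with nonnegative functions and $\|\nabla f\|\ge\epsilon$ at all new iterates. Each reserve falls by at most $30n\Gamma$.*

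*Proof.* The choice $E=\Gamma/(C\ell\epsilon)$ satisfies $E\ge1$ and (6). Apply Lemma 2 repeatedly, taking $j$ cyclically, until epoch $T$ ends. Complete cycles increase the reserves. At most $n$ rounds remain, and they cost at most $30n\Gamma$. ∎

### A.3 Proof of Theorem 1(a)

We may assume $r\le1$. Choose $\alpha$ with $1/(1+p)<\alpha<r(1+p)$.

**Case I: $S_T(1)\ge T^\alpha$ for all large $T$.** Start with slope $1$ and reserves $30n\Gamma_0$, where $\Gamma_0$ is large. For $m=0,1,\dots$, run one cycle with

$$\epsilon=1,\quad\Gamma_m=2^m\Gamma_0,\quad\ell_m=\log\Gamma_m,\quad E_m=\frac{\Gamma_m}{C\ell_m},\quad T_m=\lceil\Gamma_m^{1/\alpha}\rceil.$$

Condition (6) holds because $S_{T_m}\le T_m$ and $1/\alpha<1+p$. By induction using Lemma 2(d), each round of cycle $m$ starts with

$$S_{k_0}(1)+2E_m+2\le1+n\sum_{i\le m}(2E_i+3)\le\Gamma_m\le S_{T_m}(1).$$

So every round is won, and the frontier tends to infinity. The resulting problem lies in $\mathcal F_n$ and has $\mathrm{err}(T)\ge1$ for all $T$.

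**Case II: $S_T(1)<T^\alpha$ for infinitely many $T$.** Start with slope $1$ and reserves $30n$. For $m=1,2,\dots$, choose such a $T=T_m$ large enough, and apply Lemma 3 with

$$\Gamma=2^{-m},\qquad\epsilon=T_m^{-r},\qquad\ell=\log T_m.$$

Its hypotheses hold for large $T_m$, because $\alpha<r(1+p)$ and all frontier slopes stay at most $1$. The reserves after this application are at least $30n\,2^{-m}$.

If the frontier has a finite limit, only finitely many rounds are won. Near the limit all gradients then equal $(-\gamma(s),0)$ with $|\gamma'|\le\gamma/2$, so we complete the problem at that limit. In either event we obtain a problem in $\mathcal F_n$ with $\mathrm{err}(T_m)\ge T_m^{-r}$ for every $m$. ∎

### A.4 Proof of the lower bound in Theorem 3

Put $\Gamma=\Delta/(32n^2)$ and $\ell=\log K$. Start with slope $\epsilon$ and reserves $30n\Gamma$. For large $K$, the initial loss $n(30n\Gamma+2\epsilon)$ is at most $\Delta$.

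Since $S_T\le T$, Lemma 3 applies with $T=\lfloor cK^{1+p}/\log^5K\rfloor$ for a small $c$. Completing the problem gives $\mathrm{err}(T)\ge\epsilon$. ∎

### A.5 Proof of Theorem 2(a)

Suppose that $\mathcal T(\Delta,1)\le\exp((\log\Delta)^a)$ for all large $\Delta$. Then $S_T(1)\to\infty$. Otherwise $\sum_k\phi_k(1)<\infty$, and the method would never leave a sufficiently long stretch of slope $1$.

Choose $a'>a$ and $\delta>0$ with $a'(1+7\delta)<1+p$. For a large $E_0$, define

$$E_{m+1}=E_m^{a'},\qquad\ell_m=E_m^\delta,\qquad H_m=e^{\ell_m}.$$

Fix $T$ with $S_T(1)\ge E_0$. We claim that $S_T(H_m)\ge E_m$ for every $m$. This contradicts $S_T\le T$.

The claim holds for $m=0$. Suppose it holds for $m$ but $S_T(H_{m+1})<E_{m+1}$. Put

$$\epsilon=H_m,\qquad\ell=\ell_{m+1},\qquad E=E_m/\ell^2.$$

Start with slope $H_m$ and reserves $30nH_m^2$. The initial loss is at most $H_m^3$. Run cycles at levels $H_m^2,2H_m^2,4H_m^2,\dots$, as long as the level is at most $H_{m+1}$.

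For large $E_0$, condition (6) holds at each level, since $C\ell E\le H_m$ and

$$\frac{E^{1+p}}{C\ell^3}\ge\frac{E_m^{1+p-7a'\delta}}C\ge E_{m+1}.$$

There are at most $2n\ell$ rounds, and $1+2n\ell(2E+3)\le E_m\le S_T(H_m)$. By Lemma 2(d), all of them are won. The reserves are now at least $30nH_{m+1}$.

Apply Lemma 3 with $\epsilon=1$, $\Gamma=H_{m+1}$ and final epoch $\lfloor H_{m+1}\rfloor$, unless the run is already past that epoch. Completing the problem gives

$$\mathcal T(H_m^3,1)\ge H_{m+1}=\exp(\ell_m^{a'})>\exp\big((3\ell_m)^a\big).$$

This contradicts the assumed bound on $\mathcal T$, which proves the claim and the theorem. ∎

## B Proofs of the upper bounds

Here $\beta=0$ and $F=f-\inf f$. Constants in the next lemma depend only on $n,L_0,L_1,D_1$.

**Lemma 4.** *There are $C$ and $\theta\in(0,1]$ such that:*

1. *$1+F(w')\le e^{C\|w'-w\|}(1+F(w))$ for all $w,w'$.*
2. *If $1+F(w)\le\theta M$, an epoch from $w$ with $\tau\ge M$ and $\eta\le1/M$ decreases $F$ by at least $\eta\|\nabla f(w)\|^2/2$.*
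3. *Suppose $1+F(w)\le\theta M/2$. Move by any distance at most $a\le\theta$, then run an epoch with $\tau=M$ and $\eta=c/M$, where $0<c\le1$. The total increase of $F$ is at most $CMa^2/c$.*

*Proof.* Write $G=\|\nabla f(w)\|$, $D=\sqrt{D_1}$ and $L=L_0+L_1DG$. We may assume $D\ge1$. For $\|h\|\le1/L_1$, the assumptions give $\|\nabla f_i(w+h)-\nabla f_i(w)\|\le L\|h\|$, and hence

$$|f(w+h)-f(w)-\langle\nabla f(w),h\rangle|\le\tfrac12nL\|h\|^2. \tag{9}$$

Taking $h=-\nabla f(w)/(nL)$ gives $F\ge G^2/(2nL)$. Thus $G\le C(1+F)$, and item 1 follows from Grönwall's inequality.

For item 2, a small $\theta$ ensures $2DG\le M$ and $8n^2DL\eta\le1$. By induction over the epoch, all iterates stay within $2n\eta DG\le1/L_1$ of $w$, and all sampled gradients have norm at most $2DG$. So nothing is clipped. The displacement is $-\eta(\nabla f(w)+e)$, with $\|e\|\le2n^2\eta LDG\le G/4$. Now (9) gives the decrease.

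For item 3, let $w'$ be the point after the move and $G'=\|\nabla f(w')\|$. For small $\theta$, item 1 gives $1+F(w')\le\theta M$. Apply (9) at $w'$ and then item 2. The total increase is at most

$$Ca(G'+a)-\frac{cG'^2}{2M}=O(Ma^2/c).\qquad∎$$

**Proof of the upper bound in Theorem 3.** Take $\tau=\infty$ and $\eta=\theta/(1+\Delta)$. By item 2, each epoch decreases $F$ by at least $\eta\epsilon^2/2$ until the gradient norm falls below $\epsilon$. This takes $O(K^2)$ epochs. ∎

**Proof of Theorem 1(b).** Put $\lambda_k=\log(k+2)$ and $k_1=1$. Let $M_j=\exp(k_j^2)$, and let $k_{j+1}$ be the least odd integer above $k_j$ with $\lambda_{k_{j+1}}\ge M_j$. For $k_j\le k<k_{j+1}$, set

$$(\eta_k,\tau_k)=\begin{cases}\big(k^{-1/2}\lambda_k^{-3},\ \lambda_k\big),&k\text{ odd},\\[2pt]\big(1/(\lambda_kM_j),\ M_j\big),&k\text{ even}.\end{cases}$$

Fix a problem. Every step has length at most $1$. By item 1, $1+F=e^{O(k_j)}$ at the start of epoch $k_j$. For large $j$, this is at most $\theta M_j/4$.

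Apply item 3 to each odd epoch $k\in[k_j,k_{j+1})$ and its successor, with $a=nk^{-1/2}\lambda_k^{-2}$. Each pair raises $F$ by $O(M_j/(k\lambda_k^3))$. The series $\sum_k1/(k\lambda_k^3)$ converges. So for large $j$, induction gives $1+F\le\theta M_j/2$ after each pair.

Fix such a $j$. From epoch $k_{j+1}$ on, all epochs have $\tau_k\ge M_j$ and $\eta_k\le1/M_j$. Item 2 then applies forever, and

$$\sum_k\eta_k\|\nabla f(w_{(k-1)n+1})\|^2<\infty.$$

Since $\sum_{k\le T}\eta_k=\Omega(\sqrt T/\log^3T)$, the rate follows. ∎

**Proof of Theorem 2(b).** Let $M_i=\exp(e^{4^i})$. Run phases $j=j_0,j_0+1,\dots$, where $j_0$ is a large constant. In phase $j$, put

$$h=4^{j+1},\qquad X_i=M_j^{\,3^{i-j+1}}\ \ (j\le i\le j+h),\qquad N_j=\lceil X_{j+h}\rceil.$$

The phase repeats one sweep $N_j$ times. A sweep runs, for $i=j,\dots,j+h$ in turn, one epoch with $\tau=M_i$ and $\eta=X_i/(N_jM_i)$.

The phase travels a distance at most $2nN_j$. Since $1+4\log3<5.5<4\log4$, for large $j$ we have

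$$\log N_j\le e^{5.5\cdot4^j}\le\log\log M_{j+h}. \tag{10}$$

Let $i\ge j_0$ be the least index with $1+\Delta\le M_i^{1/4}$. By (10), the phases with $j+h<i$ travel at most $4n\log M_{i-1}$ in total. Item 1 gives $1+F\le\theta M_i/4$ after them.

Now consider a phase with $j<i\le j+h$. In each sweep, the epochs before threshold $M_i$ move the iterate by at most $a=2nX_{i-1}/N_j$. Apply item 3 with $c=X_i/N_j$, and item 2 to the rest of the sweep. Over the phase, $F$ increases by

$$O(M_iX_{i-1}^2/X_i)=O(M_i/M_j).$$

These increases sum to at most $\theta M_i/4$, so by induction $1+F\le\theta M_i/2$ at the start of every such sweep and of phase $i$.

In phase $i$, item 2 applies to every epoch, and the learning rates sum to at least $M_i^2$. So the gradient norm falls below $1$. By (10), at most $\exp((\log M_i)^6)$ epochs have passed. Finally, $\log M_i=(\log M_{i-1})^4=O(\log^4(2+\Delta))$. ∎

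## C Proof of Proposition 1

Put $\kappa=1-\beta_2$ and $y_t=m_t/\sqrt{v_t}$. By Cauchy–Schwarz and $\beta_1^2/\beta_2\le\beta_1$, each coordinate of $y_t$ has size at most $\kappa^{-1/2}$.

Fix a large multiple $N$ of $n$, depending only on $n,\beta_1,\beta_2$. Consider $N$ consecutive steps that begin an epoch at a step $t_0>N$. Let $w=w_{t_0}$ and $G=\|\nabla f(w)\|$, and let $\eta$ be the current learning rate. Assume that $\eta$ is small and that the learning rates in this window lie in $[(1-\kappa)\eta,\eta]$. This holds eventually in (a), and always in (b) if $c$ is small.

Let $\bar m_t,\bar v_t$ be the moments computed from the frozen gradients $\bar g_t=\nabla f_{\pi_t}(w)$. For both schedules, $\|w_t-w\|\le C\eta|t-t_0|$. Chaining Assumption 1 along a segment gives

$$\|g_t-\bar g_t\|\le C(1+G)\,\eta|t-t_0|\,e^{C\eta|t-t_0|}.$$

By the triangle inequality, for $t$ in the window and small $\eta$,

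$$\|m_t-\bar m_t\|+\|\sqrt{v_t}-\sqrt{\bar v_t}\|\le2\sum_{i\le t}\beta_2^{(t-i)/2}\|g_i-\bar g_i\|\le C\eta(1+G).$$

Fix a coordinate. Let $\mu$ and $\nu$ be the mean and root mean square of the $n$ component derivatives at $w$. Then $|\mu|\le\nu\le G\sqrt{D_1/n}$.

Sums of $\bar g_t^2-\nu^2$ over intervals of steps have size at most $2n\nu^2$. Summation by parts gives

$$|\bar v_t-\nu^2|\le(2n\kappa+\beta_2^N)\nu^2\le3n\kappa\nu^2.$$

It follows that

$$|\nu y_t-\bar m_t|\le|y_t|\,|\nu-\sqrt{v_t}|+|m_t-\bar m_t|\le3n\sqrt\kappa\,\nu+C\eta(1+G).$$

By telescoping, the window average of $\bar m_t$ is within $2\sqrt n\,\nu/((1-\beta_1)N)\le n\sqrt\kappa\,\nu$ of $\mu$. Write the window displacement as $-N\eta\bar y$. The variation of the learning rate changes $\bar y$ by at most $\sqrt\kappa$ per coordinate. Hence $|\nu\bar y-\mu|\le5n\sqrt\kappa\,\nu+C\eta(1+G)$, and

$$\mu\bar y\ge\mu^2/\nu-5n\sqrt\kappa\,|\mu|-C\eta(1+G).$$

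Coordinates with $\nu=0$ contribute nothing. Multiply by $n$ and sum over coordinates:

$$\langle\nabla f(w),\bar y\rangle\ge\frac G{\sqrt{nD_1}}-5n\sqrt{\kappa d}\,G-C\eta(1+G)\ge\frac G{2\sqrt{nD_1}}-C\eta(1+G).$$

By (9), for small $\eta$ there is $c'>0$ with

$$f(w_{t_0+N})\le f(w_{t_0})-c'\eta G+C\eta^2.$$

Summing over windows gives (a).

For (b), take $c$ small. By Lemma 4, the first $N$ steps at most double $1+F$. Every later window with $G\ge\epsilon$ decreases $f$ by $\Omega(\epsilon^2)$, which gives the bound. ∎
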